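\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
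\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Unbounded viscosity solutions for optimal stopping]{Unbounded Viscosity Solutions for Optimal Stopping Problems of Feller Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Hamilton--Jacobi--Bellman equation of an optimal stopping problem for a conservative Feller process, with test functions taken from a core of the generator. For a constant positive discount rate and bounded continuous rewards, Dai and Menoukeu-Pamen proved that the value function is the only bounded viscosity solution. We replace boundedness of the solution by a condition on large jumps, called admissibility, which is void for processes with continuous paths. In their setting the solutions are then in bijection with the nonnegative solutions $H$ of the homogeneous linear equation.

More generally, we allow a state-dependent rate, possibly zero, and unbounded continuous rewards, provided that they are controlled by a continuous admissible potential of the process with extra killing on a compact set. Every solution has a harmonic part $H$, which obeys an inequality imposed by the invariant measures. Every $H$ which obeys it strictly belongs to exactly one solution. When $H=0$ does so, we obtain a necessary and sufficient condition for uniqueness in each growth class containing the potential. As an application we address a conjecture of Palczewski and Stettner for ergodic processes. Under their condition on the rate of convergence, with bounded data, negative mean running reward and an admissible mean return time, uniqueness holds among functions growing like that return time. It can fail in the class of all functions of polynomial growth.
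\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a Markov process with generator $\cL$. The value of stopping $X$ with discount rate $a$, running reward $f$ and terminal reward $g$ is expected to solve the Hamilton--Jacobi--Bellman (HJB) equation
\[
\min(aw-\cL w-f,\;w-g)=0 .
\]
For diffusions this goes back to the theory of variational inequalities \cite{BL}; for the viscosity approach see for example \cite{BC,BS}. When $\cL$ is known only through a Feller semigroup, the usual doubling of variables is not available, and uniqueness needs other arguments.

Palczewski and Stettner \cite{PS} studied ergodic Feller processes with bounded rewards and a rate $a\ge0$ which may vanish. Their value function, which is in general unbounded, is a viscosity solution. They conjectured that, for jump-diffusions, it is unique within a family of functions of polynomial growth, the growth being related to the mean of the optimal stopping time. Their later paper \cite{PS2} treats unbounded terminal rewards, but not uniqueness. Dai and Menoukeu-Pamen \cite[Theorem 5.3]{DM} proved uniqueness for every Feller process and every core, when $a$ is a positive constant, $f$ and $g$ are bounded and continuous, and the solution is bounded. Their sequel \cite{DM2} includes applications to random, possibly zero, discount rates; as far as we know, it also stays among bounded functions. For the linear resolvent equation, an abstract theory of bounded viscosity solutions is due to Costantini and Kurtz \cite{CK}.

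It is known that uniqueness can fail for unbounded solutions of related equations. Jelito and Stettner \cite{JS} identify the smallest and the largest solution of a risk-sensitive Bellman equation. Lange and Ralph \cite{LR} prove uniqueness for stopping at Poisson times under a transversality condition, and point to harmonic functions as an obstruction in larger classes. We know of no description of the unbounded viscosity solutions for a general Feller process, nor of the growth classes in which uniqueness holds.

The purpose of this paper is to give such a description. We assume that, for some compactly supported $b\ge0$ and some $F>0$, the potential
\[
\Psi(x)=\bE^x\int_0^\infty e^{-\int_0^t(a+b)(X_s)\dd s}F(X_t)\dd t
\]
is finite and continuous, and that $|f|\le CF$ and $|g|\le C\Psi$. If $b=0$ the rate may have any sign; otherwise we require $a\ge0$ and $F\ge1+a$. The potential and the solutions must be \emph{admissible}, a condition on large jumps that holds for all bounded functions, and for all continuous functions if $X$ has continuous paths. The setting of \cite{DM} is the case $b=0$, $F=1$, $\Psi=1/a$.

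Our main result, Theorem \ref{thm:main}, says that every solution has the form $H+O(\Psi)$ for a unique nonnegative solution $H$ of $(a+b)H=\cL H$, and that
\[
\lambda(H):=\sup_\mu\int (f+bH)\dd\mu\le0 .
\]
Here $\mu$ runs over the invariant probability measures carried by $\{a=0\}$, and there is no constraint if $b=0$. Conversely, each $H$ with $\lambda(H)<0$ belongs to exactly one solution, which is given by an auxiliary stopping problem. If $\lambda(0)<0$, the value function corresponds to $H=0$. It is then the only solution in a growth class containing $\Psi$ if and only if the class contains no $H\ne0$. We describe the borderline case $\lambda(H)=0$ only when $a=0$ and there is a single invariant probability measure, with full support.

We then turn to the conjecture in \cite{PS}, whose class of functions is not specified there. Under the total variation estimate assumed in \cite[Theorem 1.1(i)]{PS}, and when the mean return time to a compact set is admissible, uniqueness holds among functions growing like that time (Corollary \ref{cor:erg}). For $a=0$ this class contains the mean optimal stopping time. Uniqueness among all functions of polynomial growth holds under a Lyapunov condition, but is false in general. In Section \ref{sec:poly} we find the exact critical exponent for a family of diffusions with bounded smooth coefficients.

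Several of our tools are classical. The Riesz decomposition has been used to compute value functions \cite{Sa,MS}; here it is applied to arbitrary viscosity solutions. Killing a recurrent process at an auxiliary rate is an idea of Neveu \cite{Ne}. The use of semicontinuous envelopes follows \cite{BP}, and perturbation by a strict semisolution follows \cite{Is}. Our Lemma \ref{lem:local} localizes, by penalization in the spirit of \cite{Ro}, the comparison with elements of the core used in \cite{CK,DM}.

Section \ref{sec:prel} fixes the notation and the assumptions. Section \ref{sec:ex} constructs solutions and Section \ref{sec:un} proves a comparison principle. Section \ref{sec:str} contains the main theorem. Applications are given in Section \ref{sec:app}, and explicit examples in Section \ref{sec:expl}. Two technical lemmas are proved in the appendices.

\section{Preliminaries and problem formulation}\label{sec:prel}

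\subsection{Preliminaries}

Let $\sE$ be a locally compact separable metric space. Let $X=(X_t,\mathcal F_t,\theta_t,\bP^x)$ be a conservative Feller process on $\sE$, realized on the space of c\`adl\`ag paths with the usual augmented filtration. Its semigroup $(\cP_t)$ is strongly continuous on $\cC_0(\sE)$, and $(\cG,D(\cG))$ denotes a core of its generator. We use the following notation.
\begin{itemize}
\item $\bar\sE$ is $\sE$ if $\sE$ is compact, and its one-point compactification otherwise. The added point is absorbing, and $\cC_*:=\cC(\bar\sE)=\cC_0(\sE)+\R$.
\item $\cL^*$ is the generator of $(\cP_t)$ on $\cC_*$, and $\cG^*$ is its restriction to $D(\cG^*):=D(\cG)+\R$. This is a core for $\cL^*$; in particular it is dense in $\cC_*$.
\item $w=O(W)$ means that $|w|\le CW$ on all of $\sE$ for some constant $C$.
\item $w^*$ and $w_*$ are the upper and lower semicontinuous envelopes of $w$, and $\mu(w):=\int w\dd\mu$.
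\end{itemize}
The map $x\mapsto\bP^x$ is weakly continuous for the Skorokhod topology \cite[Theorem 4.2.5]{EK}. By Fatou's lemma it follows that
\begin{equation}\label{eq:lsc}
x\mapsto\bE^x\int_0^\infty\Theta_t\dd t\quad\text{is lower semicontinuous}
\end{equation}
whenever $\Theta_t$ is a nonnegative continuous function of $X_t$ and of finitely many integrals $\int_0^tc(X_s)\dd s$ with $c$ continuous.

Fix compact sets $\sE_n\subset\operatorname{int}\sE_{n+1}$ with union $\sE$, and put
\[
\zeta_n:=\inf\{t\ge0: X_t\notin\sE_n\},\qquad\sigma_n:=n\wedge\zeta_n .
\]
Then $\sigma_n\uparrow\infty$. Let $\cT_0$ be the set of stopping times which are bounded by some $\sigma_n$. If $\rho\le\sigma_n$, then
\begin{equation}\label{eq:shift}
\sigma_n\le\rho+\sigma_n\circ\theta_\rho=(\rho+n)\wedge\zeta_n\le\sigma_{2n}.
\end{equation}

\begin{definition}[Admissible function]\label{def:adm}
A continuous function $W\ge0$ is an \emph{admissible weight} if for all $n$ and $\eps>0$ there is $N$ such that
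\begin{equation}\label{eq:adm}
\bE^x[(W-N)^+(X_\tau)]\le\eps\,\bE^x[\tau]\quad\text{for all }x\in\sE_n\text{ and all stopping times }\tau\le\sigma_n .
\end{equation}
A Borel function $w$ is \emph{admissible} if $|w|\le W$ for some admissible weight $W$.
\end{definition}

The admissible functions form a vector lattice which contains the bounded Borel functions and is stable under taking envelopes. If $w$ is admissible, then $\sup_{t\le\sigma_n}|w(X_t)|$ is integrable, and its mean is bounded for $x\in\sE_n$. If $X$ has continuous paths, every continuous function is admissible. For jump-diffusions see Remark \ref{rem:jd}.

\begin{definition}
Let $w$ be admissible and let $\ell$ be locally bounded and Borel. We write $\cA w\le\ell$ if, for every $n$ and under every $\bP^x$,
\[
w(X_{t\wedge\sigma_n})-\int_0^{t\wedge\sigma_n}\ell(X_s)\dd s
\]
is an a.s.\ right-continuous supermartingale. The relations $\cA w\ge\ell$ and $\cA w=\ell$ are defined in the same way with submartingales and martingales.
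\end{definition}

Such relations can be added. For any continuous $c$, integration by parts shows that $\cA w\le\ell$ holds if and only if
\[
e^{-\int_0^tc(X_r)\dd r}w(X_t)+\int_0^te^{-\int_0^sc(X_r)\dd r}(cw-\ell)(X_s)\dd s,
\]
stopped at each $\sigma_n$, is a right-continuous supermartingale. We use this, together with optional sampling, without further comment. Dynkin's formula reads $\cA\phi=\cL^*\phi$ for $\phi\in D(\cL^*)$.

\subsection{Problem formulation}

By \emph{data} we mean continuous functions $(a,f,g)$ on $\sE$ with $g$ admissible. Put
\[
A_t:=\int_0^ta(X_s)\dd s,\qquad Z^w_t:=\int_0^te^{-A_s}f(X_s)\dd s+e^{-A_t}w(X_t).
\]
The value function is
\begin{equation}\label{eq:V}
V(x):=\sup_{\tau\in\cT_0}\bE^x[Z^g_\tau].
\end{equation}
If $a\ge0$ and $f,g$ are bounded, dominated convergence shows that $V$ is the supremum over all bounded stopping times, which is the value function of \cite{PS}. If moreover $a$ is a positive constant, it is the supremum over all stopping times, as in \cite{DM}. We study the equation
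\begin{equation}\label{eq:HJB}
\min(aw-\cG^*w-f,\;w-g)=0 .
\end{equation}
A bounded test function cannot lie above a function that is unbounded above. We therefore test truncations, and allow a small error for the jumps that the truncation hides.

\begin{definition}[Viscosity solution]\label{def:vs}
An admissible upper semicontinuous function $u$ is a \emph{subsolution} of \eqref{eq:HJB} if, for each compact $K$ and each $\eps>0$, the following holds for all large $N$: whenever $\phi\in D(\cG^*)$ and $x\in K$ satisfy $\phi\ge u\wedge N$ on $\sE$ and $\phi(x)=u(x)$,
\[
\min(a\phi-\cG^*\phi-f-\eps,\;\phi-g)(x)\le0 .
\]
An admissible lower semicontinuous function $v$ is a \emph{supersolution} if, with the same quantifiers, $\phi\le v\vee(-N)$ and $\phi(x)=v(x)$ imply
\[
\min(a\phi-\cG^*\phi-f+\eps,\;\phi-g)(x)\ge0 .
\]
A \emph{viscosity solution} is a function that is both; it is thus continuous and admissible. For the linear equation $aw-\cG^*w=f$ one deletes the entry $\phi-g$.
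\end{definition}

For bounded functions the truncation has no effect, and this is the definition of \cite{DM}.

\begin{remark}\label{rem:jd}
Let $X$ be a jump-diffusion on $\R^d$ with jump kernel $\nu(x,\mathrm dz)$, and let $D(\cG)\subset\cC^2_0$. Put $W_p:=(1+|x|^2)^{p/2}$ for $p>0$, and suppose that $\int_{|z|>r}|z|^p\nu(x,\mathrm dz)\to0$ locally uniformly as $r\to\infty$. The compensation formula shows that $W_p$ is admissible.

Moreover, a subsolution $|u|\le CW_p$ in the customary sense, tested by $\cC^2$ functions that are $O(W_p)$, is a subsolution in our sense. Indeed, take a smooth $\eta$ with $s^+\le\eta(s)\le(s+1)^+$. If $\phi\ge u\wedge N$, then $\phi+\eta(CW_p-N)\ge u$. For large $N$ the added term vanishes near $K$ and changes the value of the operator on $K$ by at most $\eps$. The same argument applies to supersolutions. Our uniqueness results therefore cover the customary notion.
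\end{remark}

\begin{assumption}\label{ass}
There are continuous functions $F>0$ and $b\ge0$, with $S:=\operatorname{supp}b$ compact, such that the following holds. Put
\[
D_t:=\int_0^t(a+b)(X_s)\dd s,\qquad\cR\ell(x):=\bE^x\int_0^\infty e^{-D_t}\ell(X_t)\dd t,\qquad\Psi:=\cR F .
\]
\begin{enumerate}
\item $\Psi$ is finite, continuous and admissible.
\item $f=O(F)$ and $g=O(\Psi)$.
\item Either (I) $b\equiv0$, or (II) $b\not\equiv0$, $a\ge0$ and $F\ge1+a$.
\end{enumerate}
\end{assumption}

Case (I) allows negative rates. For instance, for Brownian motion with drift $-1$ and a constant $a>-1/2$, one may take $F=e^x$ and $\Psi=e^x/(a+1/2)$. Case (II) is meant for recurrent processes.

\begin{definition}
Let $\cH$ be the cone of continuous admissible functions $H\ge0$ with $\cA H=(a+b)H$. In case (II) let $\cM$ be the set of invariant probability measures $\mu$ of $X$ with $\mu(a)=0$. In case (I) let $\cM:=\emptyset$. For $H\in\cH$ put
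\[
\lambda(H):=\sup_{\mu\in\cM}\mu(f+bH),\qquad\sup\emptyset:=-\infty .
\]
\end{definition}

We shall see in Remark \ref{rem:H} that $\cH$ is the set of nonnegative viscosity solutions of $(a+b)H-\cG^*H=0$. The next lemma shows in particular that $\lambda$ is well defined.

\begin{lemma}\label{lem:R}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item If $\ell=O(F)$ is continuous, then $\cR\ell$ is continuous and $\cA\cR\ell=(a+b)\cR\ell-\ell$.
\item For every $x$,
\begin{equation}\label{eq:pot}
\lim_{n\to\infty}\bE^x[e^{-D_{\sigma_n}}\Psi(X_{\sigma_n})]=0 .
\end{equation}
\item In case {\rm(II)}, $D_\infty=\infty$ a.s.\ and $1=O(\Psi)$. Each $\mu\in\cM$ satisfies $\mu(F)<\infty$ and
\begin{equation}\label{eq:kac}
\mu(b\,\cR\ell)=\mu(\ell)\quad\text{for all Borel }\ell=O(F).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\ell|\le CF$, the functions $\cR(CF\pm\ell)$ are lower semicontinuous by \eqref{eq:lsc}, and their sum is continuous. So both are continuous. The strong Markov property gives
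\[
e^{-D_\tau}\cR\ell(X_\tau)=\bE^x\Big[\int_\tau^\infty e^{-D_t}\ell(X_t)\dd t\,\Big|\,\mathcal F_\tau\Big],\qquad\tau\in\cT_0,
\]
and (1) and (2) follow.

In case (II), $F\ge1$ and $\Psi<\infty$ force $D_\infty=\infty$. Hence $1=\cR(a+b)=O(\Psi)$. Let $\mu\in\cM$, so that $A\equiv0$ under $\bP^\mu$. For bounded $\ell\ge0$, stationarity gives
\begin{align*}
\int_0^r\bE^\mu[b(X_0)e^{-D_t}\ell(X_t)]\dd t&=\bE^\mu\Big[\ell(X_r)\int_0^rb(X_{r-t})e^{-(D_r-D_{r-t})}\dd t\Big]\\
&=\bE^\mu[\ell(X_r)(1-e^{-D_r})].
\end{align*}
Letting $r\to\infty$ proves \eqref{eq:kac} for such $\ell$, and then for all $\ell\ge0$ by monotone convergence. In particular $\mu(F)=\mu(b\Psi)<\infty$, and the general case follows.
\end{proof}

\section{Existence of viscosity solutions}\label{sec:ex}

For an admissible $p\ge g$ and $\sigma\in\cT_0$, define
\[
\cS_\sigma p(x):=\sup_\tau\bE^x\big[Z^g_\tau\ind_{\{\tau<\sigma\}}+Z^p_\sigma\ind_{\{\tau\ge\sigma\}}\big],
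\]
where $\tau$ runs over all stopping times. Note that $\cS_\sigma p\ge g$ and $\cS_\sigma p(x)\ge\bE^x[Z^p_\sigma]$. An admissible $w\ge g$ is called a \emph{fixed point} if $\cS_\rho w=w$ for all $\rho\in\cT_0$.

\begin{theorem}\label{thm:ex}
Suppose Assumption \ref{ass} holds, and let $H\in\cH$ satisfy $\lambda(H)<0$. Then there is a fixed point $w$ with $w-H=O(\Psi)$, and $w^*$ and $w_*$ are respectively a subsolution and a supersolution of \eqref{eq:HJB}. If $H=0$, one may take $w=V$.
\end{theorem}

The continuity of $w$ will follow from the comparison principle in Section \ref{sec:un}.

\subsection{Proof of Theorem \ref{thm:ex}}

The first three lemmas hold for arbitrary data.

\begin{lemma}\label{lem:dpp}
Let $p\ge g$ be admissible. Then $p_n:=\cS_{\sigma_n}p$ is Borel and admissible, and $\cS_\rho p_n=\cS_{\rho+\sigma_n\circ\theta_\rho}p$ for every stopping time $\rho\le\sigma_n$.
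\end{lemma}

\begin{proof}
See Appendix \ref{app:dpp}.
\end{proof}

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item If $|V|$ is bounded by an admissible weight, then $V$ is a fixed point.
\item If $p\ge g$ and $\cA p\le ap-f$, then $V\le p$, and $\cS_{\sigma_n}p$ decreases to a fixed point $w\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) take $p=g$. Then $\cS_\sigma p$ increases with $\sigma$, and $p_n\uparrow V$. In (2), $Z^p$ dominates $Z^g$ and is a supermartingale up to each $\sigma_n$. By optional sampling, $V\le p$, $\cS_\sigma p\le p$, and $\cS_\sigma p$ decreases as $\sigma$ increases.

In both cases the $p_n$ are dominated by one admissible weight and converge to a Borel function $w$. Let $\rho\in\cT_0$. By Lemma \ref{lem:dpp} and \eqref{eq:shift}, $\cS_\rho p_n$ lies between $p_n$ and $p_{2n}$ for large $n$. Also
\begin{equation}\label{eq:cont}
|\cS_\rho p_n-\cS_\rho w|(x)\le\bE^x\big[e^{-A_\rho}|p_n-w|(X_\rho)\big]\to0 .
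\end{equation}
Hence $\cS_\rho w=w$.
\end{proof}

\begin{lemma}\label{lem:fp}
If $w$ is a fixed point, then $w^*$ is a subsolution and $w_*$ is a supersolution of \eqref{eq:HJB}.
\end{lemma}

\begin{proof}
Fix a compact $K\subset\operatorname{int}\sE_n$, a number $\eps>0$ and an admissible weight $W\ge|w|$. Let $N>\max_{\sE_n}W$ be so large that \eqref{eq:adm} holds with $\eps/8$ in place of $\eps$.

Let $x\in K$ and let $B\subset\sE_n$ be a compact neighbourhood of $x$. Put $\rho:=t\wedge\inf\{s:X_s\notin B\}$, where $t\in(0,1]$ is so small that $1/2\le e^{-A}\le2$ on $[0,\rho]$. We claim that
\begin{equation}\label{eq:exit}
\liminf_{y\to x}\bE^y[\rho]>0,\qquad \bE^x[\rho]>0 .
\end{equation}
By density there is $\chi\in D(\cG^*)$ with $\chi\ge0$, $\chi(x)<1/2$ and $\chi\ge1$ off $\operatorname{int}B$. Dynkin's formula gives $\bP^y(\rho<t)\le\chi(y)+\|\cG^*\chi\|_\infty\bE^y[\rho]$, while $\bP^y(\rho=t)\le\bE^y[\rho]/t$. Adding these inequalities proves \eqref{eq:exit}.

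\textbf{(1) Subsolution.} Let $\phi\ge w^*\wedge N$ and $\phi(x)=w^*(x)$, and suppose the required inequality fails. Choose $B$ and $\eta>0$ so that $a\phi-\cG^*\phi-f\ge\eps$ and $\phi\ge g+\eta$ on $B$. Since $w\le\phi+(W-N)^+$, every stopping time $\tau$ satisfies
\[
Z^g_\tau\ind_{\{\tau<\rho\}}+Z^w_\rho\ind_{\{\tau\ge\rho\}}\le Z^\phi_{\tau\wedge\rho}-\tfrac\eta2\ind_{\{\tau<\rho\}}+2(W-N)^+(X_{\tau\wedge\rho}).
\]
For $y\in B$, Dynkin's formula and \eqref{eq:adm} bound the $\bP^y$-mean of the right side by
\[
\phi(y)-\tfrac\eps4\bE^y[\tau\wedge\rho]-\tfrac\eta2\bP^y(\tau<\rho)\le\phi(y)-\min(\tfrac\eps4,\tfrac\eta2)\,\bE^y[\rho].
\]
So this last expression bounds $w(y)=\cS_\rho w(y)$. Along a sequence $y_j\to x$ with $w(y_j)\to w^*(x)$, this contradicts \eqref{eq:exit}.

\textbf{(2) Supersolution.} We have $w_*\ge g$. Let $\phi\le w_*\vee(-N)$ and $\phi(x)=w_*(x)$, and suppose the required inequality fails. Choose $B$ so that $a\phi-\cG^*\phi-f\le-\eps$ on $B$. Since $w\ge\phi-(W-N)^+$, for $y\in B$ we get
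\[
w(y)\ge\bE^y[Z^w_\rho]\ge\phi(y)+\tfrac\eps4\bE^y[\rho].
\]
Again this contradicts \eqref{eq:exit}.
\end{proof}

The invariant measures enter through the following construction of a strict supersolution.

\begin{lemma}\label{lem:strict}
Suppose Assumption \ref{ass} holds, and let $H\in\cH$ satisfy $\lambda(H)<0$. There are $\delta>0$ and a continuous function $p$ such that
\[
p\ge H\vee g,\qquad p-H=O(\Psi),\qquad\cA p\le ap-f-\delta F .
\]
\end{lemma}

\begin{proof}
Put $\ell:=f+bH$, and choose $C$ with $|\ell|\le CF$ and $|g|\le C\Psi$. It suffices to find a continuous $\psi=O(\Psi)$ with
\begin{equation}\label{eq:psi}
\psi\ge C\Psi,\qquad\cA\psi\le a\psi-\ell-\delta F,
\end{equation}
and to take $p:=H+\psi$. In case (I), $\psi=(C+1)\Psi$ will do.

Consider case (II). The formula $\Pi\varphi:=\cR(b\varphi)|_S$ defines a bounded operator on $\cC(S)$. Take compactly supported continuous functions $0\le\chi_j\uparrow1$, and put
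\[
\ell_j:=\ell+F/j+2C(1-\chi_j)F .
\]
By Lemma \ref{lem:R} and Dini's theorem, $\cR\ell_j\to\cR\ell$ uniformly on $S$. We claim that, for some $j$, there is $\varphi\in\cC(S)$ with
\begin{equation}\label{eq:HB}
\varphi-\Pi\varphi>\cR\ell_j\quad\text{on }S .
\end{equation}

Suppose not. For each $j$, separate the range of $I-\Pi$ from the open convex set of functions exceeding $\cR\ell_j$ on $S$. This gives a probability measure $\nu_j$ on $S$ with $\nu_j\Pi=\nu_j$ and $\nu_j(\cR\ell_j)\ge0$. A weak limit point $\nu$ satisfies $\nu\Pi=\nu$ and $\nu(\cR\ell)\ge0$. The measure $\mu:=\nu\cR$ is nonzero, and it is finite because $\mu(F)=\nu(\Psi)<\infty$. For $\phi\in D(\cL^*)$, Dynkin's formula and $D_\infty=\infty$ give $\cR((a+b)\phi-\cL^*\phi)=\phi$. Therefore
\[
\mu((a+b)\phi-\cL^*\phi)=\nu(\phi)=\nu(\Pi\phi)=\mu(b\phi).
\]
The choice $\phi=1$ gives $\mu(a)=0$. Then $\mu(\cL^*\phi)=0$ for all $\phi\in D(\cL^*)$, so $\mu$ is invariant. Thus a positive multiple of $\mu$ lies in $\cM$, and $\mu(\ell)\ge0$. This contradicts $\lambda(H)<0$ and proves the claim.

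Put $\psi_1:=\cR(b\varphi+\ell_j)$. By \eqref{eq:HB}, $\psi_1\le\varphi$ on $S$, so
\[
\cA\psi_1=a\psi_1-\ell_j-b(\varphi-\psi_1)\le a\psi_1-\ell-F/j .
\]
Moreover $b\varphi+\ell_j\ge CF-k$, where $k:=b|\varphi|+2C\chi_jF$ is continuous with compact support. Since $a+b\ge0$, the strong Markov property shows that $\cR k$ is bounded by its maximum on $\operatorname{supp}k$. As $a\ge0$ and $1=O(\Psi)$, the function $\psi:=\psi_1+\|\cR k\|_\infty$ is $O(\Psi)$ and satisfies \eqref{eq:psi} with $\delta=1/j$.
\end{proof}

From now on $T:=\inf\{t\ge0:X_t\in S\}$, so that $T=\infty$ in case (I). Note that $A_t=D_t$ for $t\le T$.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Let $p$ be given by Lemma \ref{lem:strict}, and let $w=\lim_n\cS_{\sigma_n}p\le p$ be the fixed point of Lemma \ref{lem:mono}(2). Put $q:=H-C\Psi$, with $C$ so large that $|f|\le CF$ on $\sE$ and $q\le g$ on $S$. Then $q\le p$ and $\cA q=(a+b)q+CF$. Hence $Z^q$ is a submartingale up to $T\wedge\sigma_n$. Choosing $\tau=T$ we find
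\[
\cS_{\sigma_n}p(x)\ge\bE^x[Z^q_{T\wedge\sigma_n}]\ge q(x).
\]
Thus $q\le w\le p$, and $w-H=O(\Psi)$. If $H=0$, then $g\le V\le p$, so $V=O(\Psi)$ is a fixed point by Lemma \ref{lem:mono}(1). Lemma \ref{lem:fp} gives the assertion about the envelopes.
\end{proof}

\section{Uniqueness of the viscosity solution with given harmonic part}\label{sec:un}

\begin{theorem}[Comparison principle]\label{thm:comp}
Suppose Assumption \ref{ass} holds, and let $H\in\cH$ satisfy $\lambda(H)<0$. Let $u$ be a subsolution and $v$ a supersolution of \eqref{eq:HJB}, with $u\le H+C\Psi$ and $v\ge H-C\Psi$ for some $C$. Then $u\le v$.
\end{theorem}

\begin{proof}
See Section \ref{sec:pcomp}.
\end{proof}

\begin{corollary}\label{cor:wH}
Suppose Assumption \ref{ass} holds, and let $H\in\cH$ satisfy $\lambda(H)<0$. There is exactly one viscosity solution $w_H$ with $w_H-H=O(\Psi)$. It is a fixed point, and it equals $V$ if $H=0$.
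\end{corollary}

\begin{proof}
For $w$ as in Theorem \ref{thm:ex}, Theorem \ref{thm:comp} gives $w^*\le w_*$. So $w$ is continuous and is a viscosity solution. Uniqueness follows from Theorem \ref{thm:comp} as well.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}\label{sec:pcomp}

There are three steps. The first turns a local viscosity inequality for a bounded function into a submartingale property. The second deals with the truncation and the obstacle. These two steps do not use Assumption \ref{ass}. The third uses the strict supersolution of Lemma \ref{lem:strict}.

\subsubsection*{\textbf{Step 1}} A core need not contain cutoff functions, so localization requires an argument.

\begin{lemma}\label{lem:local}
Fix $n$. Let $u$ be bounded and upper semicontinuous. Let $\ell$ be bounded, with $\ell+\alpha u$ upper semicontinuous for all large $\alpha$. Suppose that $\cG^*\phi(x)+\ell(x)\ge0$ whenever $\phi\in D(\cG^*)$, $\phi\ge u$, $x\in\operatorname{int}\sE_{n+1}$ and $\phi(x)=u(x)$. Then
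\[
u(X_{t\wedge\zeta_n})+\int_0^{t\wedge\zeta_n}\ell(X_s)\dd s
\]
is an a.s.\ right-continuous submartingale under every $\bP^x$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

\subsubsection*{\textbf{Step 2}} We now pass to admissible functions.

\begin{proposition}\label{prop:mart}
Let $(a,f,g)$ be arbitrary data.
\begin{enumerate}
\item A supersolution $v$ of $aw-\cG^*w=f$ satisfies $\cA v\le av-f$. A supersolution of \eqref{eq:HJB} satisfies this and also $v\ge g$.
\item A subsolution $u$ of \eqref{eq:HJB} satisfies $u\le\cS_\sigma(u\vee g)$ for every $\sigma\in\cT_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $[w]_N:=(w\wedge N)\vee(-N)$. When we apply Lemma \ref{lem:local}, we replace $a$ and $f$ by bounded continuous functions which agree with them on $\sE_{n+1}$.

(1) Fix $n$ and $\eps>0$. For large $N$, Lemma \ref{lem:local} applies to $-[v]_N$ with $\ell=a[v]_N-f+\eps$. Hence
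\[
[v]_N(X_{t\wedge\sigma_n})-\int_0^{t\wedge\sigma_n}(av-f+\eps)(X_s)\dd s
\]
is a right-continuous supermartingale. Since $[v]_N(X_t)=v(X_t)$ for $t<\sigma_n$, the process $v(X_{t\wedge\sigma_n})$ is right-continuous too. Letting $N\to\infty$ and then $\eps\to0$ gives $\cA v\le av-f$.

Now let $v$ be a supersolution of \eqref{eq:HJB}, and suppose $v(x)<g(x)$. Choose a compact neighbourhood $B$ of $x$ with $v(x)<\min_Bg$, and take $N$ large. By density there is $\phi\in D(\cG^*)$ with $\phi(x)>v(x)$, $\phi<g$ on $B$, and $\phi<-N$ off $B$. The function $\phi-(v\vee(-N))$ attains a positive maximum $\kappa$ at some $y\in B$. Then $\phi-\kappa$ is a test function at $y$ whose value there is below $g(y)$, a contradiction.

(2) Fix $x$ and $\eps>0$, and take $n$ with $x\in\sE_n$ and $\sigma\le\sigma_n$. Let $W\ge|u|+|g|$ be an admissible weight. Let $N>\max_{\sE_{n+1}}W$ be large enough for Definition \ref{def:vs} with $K=\sE_{n+1}$. By density there is $\gamma\in D(\cG^*)$ with $\gamma\ge g$ on $\sE_{n+1}$ and $\gamma\le[g]_N+\eps$ on $\sE$. Put
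\[
\tilde u:=[u]_N\vee\gamma,\qquad\ell:=f+\eps-a\tilde u+\kappa(\gamma+\eps-\tilde u)^+,
\]
where $\kappa:=\|a\gamma-\cG^*\gamma-f\|_\infty/\eps$. For $\alpha\ge\kappa+\|a\|_\infty$, the value of $\ell+\alpha\tilde u$ at $y$ is a continuous function of $(y,\tilde u(y))$ which is nondecreasing in the second argument. So $\ell+\alpha\tilde u$ is upper semicontinuous.

Let $\phi\ge\tilde u$ touch $\tilde u$ at $y\in\sE_{n+1}$. If $u(y)>\gamma(y)$, then $\phi(y)=u(y)>g(y)$, and the subsolution property gives $\cG^*\phi(y)+\ell(y)\ge0$. Otherwise $\phi-\gamma$ has a minimum at $y$, so $\cG^*\phi(y)\ge\cG^*\gamma(y)$, and the same inequality follows from the choice of $\kappa$. Thus Lemma \ref{lem:local} applies to $\tilde u$ and $\ell$.

Let $\tau:=\sigma\wedge\inf\{t:\tilde u(X_t)\le\gamma(X_t)+\eps\}$. The last term of $\ell$ vanishes before $\tau$. Hence, with $M:=\exp(n\max_{\sE_n}|a|)$,
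\[
u(x)\le\tilde u(x)\le\bE^x[Z^{\tilde u}_\tau]+Mn\eps .
\]
On $\{\tau<\sigma\}$, right-continuity gives $\tilde u(X_\tau)\le g(X_\tau)+2\eps$. Everywhere we have $\tilde u\le u\vee g+(W-N)^++\eps$. Therefore
\[
u(x)\le\cS_\sigma(u\vee g)(x)+M(n+2)\eps+M\,\bE^x[(W-N)^+(X_\sigma)].
\]
Let $N\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{remark}\label{rem:H}
Let $H\ge0$ be admissible, with $H(x)=\bE^x[e^{-D_\rho}H(X_\rho)]$ for all $x$ and all $\rho\in\cT_0$. Then $H$ is a fixed point for the data $(a+b,0,-1)$. Its envelopes stay above this obstacle. So by Lemma \ref{lem:fp}, $H_*$ and $-H^*$ are supersolutions of $(a+b)w-\cG^*w=0$, and Proposition \ref{prop:mart}(1) gives
\begin{equation}\label{eq:env}
\cA(H^*-H_*)\ge(a+b)(H^*-H_*).
\end{equation}
In particular, elements of $\cH$ are viscosity solutions of the linear equation. Conversely, a nonnegative viscosity solution $H$ lies in $\cH$, by Proposition \ref{prop:mart}(1) applied to $H$ and $-H$.
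\end{remark}

\subsubsection*{\textbf{Step 3}} We can now compare $u$ and $v$.

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $p$ and $\delta$ be as in Lemma \ref{lem:strict}. For $\eta\in(0,1)$ put $v_\eta:=(1-\eta)v+\eta p$. By Proposition \ref{prop:mart}(1), $v_\eta\ge g$ and $\cA v_\eta\le av_\eta-f-\eta\delta F$. The function $d:=(u-v_\eta)^+$ is $O(\Psi)$, and $u\vee g\le v_\eta+d$. For $\sigma\in\cT_0$, Proposition \ref{prop:mart}(2) gives
\begin{align*}
u(x)&\le\sup_\tau\bE^x\big[Z^{v_\eta}_{\tau\wedge\sigma}+e^{-A_\sigma}d(X_\sigma)\ind_{\{\tau\ge\sigma\}}\big]\\
&\le v_\eta(x)+\sup_\tau\bE^x\Big[e^{-A_\sigma}d(X_\sigma)\ind_{\{\tau\ge\sigma\}}-\eta\delta\int_0^{\tau\wedge\sigma}e^{-A_t}F(X_t)\dd t\Big].
\end{align*}
It follows that
\begin{equation}\label{eq:key}
d(x)\le\bE^x\Big[\Big(e^{-A_\sigma}d(X_\sigma)-\eta\delta\int_0^\sigma e^{-A_t}F(X_t)\dd t\Big)^+\Big].
\end{equation}

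In case (I), take $\sigma=\sigma_n$. Then \eqref{eq:pot} gives $d=0$.

In case (II), first take $\sigma=T\wedge\sigma_n$. Since $a\ge0$, we get
\[
d(x)\le\sup_Sd+C'\,\bE^x[e^{-D_{\sigma_n}}\Psi(X_{\sigma_n})].
\]
So $d$ is bounded, by \eqref{eq:pot}. Next take $\sigma=\sigma_n$. On each path, either $A_\infty=\infty$ or $\int_0^\infty e^{-A_t}F(X_t)\dd t=\infty$, because $F\ge1$. Hence the integrand in \eqref{eq:key} tends boundedly to $0$, and $d=0$.

In both cases $u\le v_\eta$. Let $\eta\to0$.
\end{proof}

\section{Structure of the set of viscosity solutions}\label{sec:str}

\subsection{Main results}

Recall that viscosity solutions are continuous and admissible, and that no other growth condition is imposed on them.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass} holds.
\begin{enumerate}
\item For every viscosity solution $w$ of \eqref{eq:HJB} there is a unique $H\in\cH$ with $w-H=O(\Psi)$. It satisfies $\lambda(H)\le0$ and
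\begin{equation}\label{eq:Hw}
H(x)=\lim_{n\to\infty}\bE^x[e^{-D_{\sigma_n}}w(X_{\sigma_n})].
\end{equation}
We call $H$ the \emph{harmonic part} of $w$.
\item Every $H\in\cH$ with $\lambda(H)<0$ is the harmonic part of exactly one viscosity solution $w_H$. For $H=0$ this solution is $V$. In general, with $g_H:=(g-H)\vee(-C\Psi)$ and $C$ large enough,
\begin{equation}\label{eq:rep}
w_H(x)=H(x)+\sup_{\tau\in\cT_0}\bE^x\Big[\int_0^\tau e^{-A_t}(f+bH)(X_t)\dd t+e^{-A_\tau}g_H(X_\tau)\Big].
\end{equation}
For two such functions $H$ and $H'$, we have $w_H\le w_{H'}$ if and only if $H\le H'$.
\item Suppose in addition that $\cM=\{\mu\}$, where $\mu$ has full support (so that $a\equiv0$), and let $\lambda(H)=0$. Then the set of viscosity solutions with harmonic part $H$ is either empty or of the form $\{w+t:t\ge0\}$, where $\cA w=-f$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Uniqueness classes]\label{cor:class}
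Suppose Assumption \ref{ass} holds, and let $W$ be any positive function with $\Psi=O(W)$.
\begin{enumerate}
\item Let $\lambda(0)<0$. Then $V$ is the only viscosity solution that is $O(W)$ if and only if no nonzero $H\in\cH$ is $O(W)$. Otherwise there is a continuum of such solutions.
\item If $\lambda(0)>0$, there is no viscosity solution at all.
\item If $\lambda(0)=0$ and $\cM$ consists of one measure with full support, then the solutions that are $O(W)$ form either the empty set or a continuum.
\end{enumerate}
\end{corollary}

Both alternatives in Theorem \ref{thm:main}(3) occur; see Section \ref{sec:poly}.

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(1)} Choose $C$ with $|g|\le C\Psi$ and $|f+bw|\le CF$, and put $\tilde w:=w+C\Psi$. By Proposition \ref{prop:mart}(1) and Lemma \ref{lem:R}, we have $\tilde w\ge0$ and $\cA\tilde w\le(a+b)\tilde w$. Hence
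\[
H_n(x):=\bE^x[e^{-D_{\sigma_n}}\tilde w(X_{\sigma_n})]
\]
decreases to a Borel function $H$ with $0\le H\le H_n\le\tilde w$. By \eqref{eq:pot}, $H$ is given by \eqref{eq:Hw}.

The function $w$ is also a subsolution for the data $(a+b,f+bw,g)$. Apply Proposition \ref{prop:mart}(2) to these data, and use $w\le\tilde w$ and $\tilde w\ge0$. This gives
\[
w(x)\le C\sup_{\tau\le\sigma_n}\bE^x\Big[\int_0^\tau e^{-D_t}F(X_t)\dd t+e^{-D_\tau}\Psi(X_\tau)\Big]+H_n(x)=C\Psi(x)+H_n(x).
\]
Thus $|w-H|\le C\Psi$.

For $\rho\le\sigma_n$, the strong Markov property and \eqref{eq:shift} show that $\bE^x[e^{-D_\rho}H_n(X_\rho)]$ lies between $H_{2n}(x)$ and $H_n(x)$. So $H(x)=\bE^x[e^{-D_\rho}H(X_\rho)]$ for all $\rho\in\cT_0$, and \eqref{eq:env} applies. Since $w$ and $\Psi$ are continuous, $0\le H^*-H_*\le2C\Psi$. Now \eqref{eq:env} and \eqref{eq:pot} give $H^*=H_*$. Thus $H$ is continuous, and $H\in\cH$. If $H'\in\cH$ also satisfies $w-H'=O(\Psi)$, then $H'$ equals the limit in \eqref{eq:Hw}, again by \eqref{eq:pot}. So $H'=H$.

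Finally, $\cA w\le(a+b)w-(f+bw)$. Sampling at $\sigma_n$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:xi}
\xi:=w-H-\cR(f+bw)\ge0 .
\end{equation}
For $\mu\in\cM$, the identity \eqref{eq:kac} yields
\begin{equation}\label{eq:flux}
0\le\mu(b\xi)=\mu(bw)-\mu(bH)-\mu(f+bw)=-\mu(f+bH).
\end{equation}
Hence $\lambda(H)\le0$.

\textbf{(2)} Existence, uniqueness and $w_0=V$ are Corollary \ref{cor:wH}. The statement on order follows from Theorem \ref{thm:comp} and \eqref{eq:Hw}.

To prove \eqref{eq:rep}, put $z:=w_H-H$. The process $e^{-A_t}H(X_t)-\int_0^te^{-A_s}(bH)(X_s)\dd s$ is a martingale up to each $\sigma_n$. Therefore $z$ is a fixed point for the data $(a,f+bH,g-H)$, and $\cA z\le az-(f+bH)$. For large $C$ we have $g-H\le g_H\le z$. Raising the obstacle to $g_H$ cannot decrease $\cS_\rho z$, and by optional sampling it cannot raise it above $z$. So $z$ is a continuous fixed point for the data $(a,f+bH,g_H)$, and hence a viscosity solution. These data satisfy Assumption \ref{ass}, and their number $\lambda(0)$ equals our $\lambda(H)<0$. Since $z=O(\Psi)$, Corollary \ref{cor:wH} identifies $z$ with their value function.

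\textbf{(3)} Here $\mu$ is the only invariant probability measure, so it is ergodic. That is, a bounded $\phi$ with $\cP_t\phi=\phi$ $\mu$-a.e.\ for all $t$ is $\mu$-a.e.\ constant \cite[Section 3.2]{DZ}.

Let $w$ be a solution with harmonic part $H$. The function $\xi$ in \eqref{eq:xi} is continuous and satisfies $\cA\xi\le b\xi$. By \eqref{eq:flux} and the full support of $\mu$, we have $b\xi\equiv0$. Hence $\cA\xi\le0$, and Fatou's lemma gives $\cP_t(\xi\wedge1)\le\xi\wedge1$. By invariance this is an equality $\mu$-a.e., so $\xi\wedge1$ is constant. As $b\not\equiv0$, it follows that $\xi=0$. Thus $w=H+\cR(f+bw)$, which gives $\cA w=-f$.

If $w'$ is another such solution, then $d:=w-w'$ satisfies $\cA d=0$ and $d=O(\Psi)$. Sampling at $T\wedge\sigma_n$ and using \eqref{eq:pot} gives $|d|\le\max_S|d|$. Then $\cP_td=d$, so $d$ is constant. Conversely, if $t\in\R$ and $w+t\ge g$, then $w+t$ is a continuous fixed point, hence a solution. Its harmonic part is $H$, since $1=O(\Psi)$. The numbers $t$ with $w+t\ge g$ form a closed half-line.
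\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:class}]
A solution is $O(W)$ exactly when its harmonic part is. Moreover
\[
\lambda(0)\le\lambda(tH)\le\lambda(0)+t\|bH\|_\infty\qquad(t\ge0,\ H\in\cH).
\]
So if $\lambda(0)<0$ and $0\ne H=O(W)$, the functions $w_{tH}$ are distinct solutions that are $O(W)$ for all small $t\ge0$. The other claims follow directly from Theorem \ref{thm:main}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Constant discount rate}

Taking $b=0$ and $F=1$ in Theorem \ref{thm:main} gives the following result. Its case $H=0$ is \cite[Theorem 5.3]{DM}.

\begin{corollary}\label{cor:const}
Let $a>0$ be constant, and let $f,g$ be bounded and continuous. Then $H\mapsto w_H$ is an order-preserving bijection from the nonnegative viscosity solutions of $aH-\cG^*H=0$ onto the viscosity solutions of \eqref{eq:HJB}. The difference $w_H-H$ is bounded, and $w_0=V$.
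\end{corollary}

\subsection{Compact state space}

Here no mixing or irreducibility is needed.

\begin{corollary}
Let $\sE$ be compact, and let $a\ge0$, $f$ and $g$ be continuous. If $\mu(f)<0$ for every invariant probability measure $\mu$ with $\mu(a)=0$, then $V$ is the only viscosity solution. If $\mu(f)>0$ for one such $\mu$, there is no viscosity solution.
\end{corollary}

\begin{proof}
Take $b=1$ and $F=1+a$, so that $\Psi=1$. Then $\cH=\{0\}$ by \eqref{eq:pot}. The set $\cM$ is compact, so the supremum defining $\lambda(0)$ is attained unless $\cM$ is empty. Apply Corollary \ref{cor:class}.
\end{proof}

\subsection{Ergodic processes and the conjecture of Palczewski and Stettner}

In this subsection $a\ge0$, $f$ and $g$ are bounded and continuous. We assume that $X$ has an invariant probability measure $\mu$ with
\begin{equation}\label{eq:TV}
\|\cP_t(x,\cdot)-\mu\|_{TV}\le k(x)h(t),
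\end{equation}
where $k$ is locally bounded and $\int_0^\infty h(t)\dd t<\infty$. This is hypothesis (i) of \cite[Theorem 1.1]{PS}. Fix a continuous $b\ge0$ with compact support $S$ and $\mu(b)>0$, and put
\[
m(x):=\bE^x\int_0^\infty e^{-\int_0^tb(X_s)\dd s}\dd t .
\]

\begin{corollary}\label{cor:erg}
The function $m$ is finite and continuous, $m=O(1+k)$, and $m(x)-\bE^x[T]$ is bounded. Suppose that $m$ is admissible, and that $\mu(f)<0$ or $\mu(a)>0$. Then Assumption \ref{ass} holds with $F$ constant, and $\lambda(0)<0$. Moreover:
\begin{enumerate}
\item $V$ is the only viscosity solution that is $O(m)$.
\item If $a\equiv0$, the optimal stopping time $\tau^*=\inf\{t:V(X_t)=g(X_t)\}$ satisfies $\bE^x[\tau^*]\le Cm(x)$. So $V$ is the only viscosity solution with $|w(x)|\le C'(1+\bE^x[\tau^*])$ for some $C'$.
\item Let $W$ be an admissible weight with $\cA W\le C$ for some constant $C$. Then every viscosity solution with $w=o(W)$ at infinity equals $V$.
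\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha\ge0$ put
\[
G_\alpha\ell(x):=\bE^x\int_0^\infty e^{-\alpha t-\int_0^tb(X_s)\dd s}\ell(X_t)\dd t,\qquad q_\alpha:=\int_0^\infty e^{-\alpha t}(\mu(b)-\cP_tb)\dd t .
\]
By \eqref{eq:TV}, $q_\alpha\to q_0$ locally uniformly as $\alpha\to0$, and $q_0$ is continuous and $O(k)$. For $\alpha>0$, the resolvent identity for killing at rate $b$ gives
\[
q_\alpha=\mu(b)G_\alpha1+G_\alpha(b(q_\alpha-1)).
\]
Since $G_\alpha b\le1$, we may let $\alpha\to0$, and we obtain
\[
\mu(b)\,m=q_0+G_0(b(1-q_0)).
\]
The last term is bounded, so $m=O(1+k)$. In particular $m$ is finite, and hence $G_0b=1$. For large $C$, the functions $G_0(b(C\pm(1-q_0)))$ are lower semicontinuous by \eqref{eq:lsc} and have constant sum. So they are continuous, and so is $m$. The strong Markov property gives $\bE^x[T]\le m(x)\le\bE^x[T]+\max_Sm$.

By \eqref{eq:lsc}, both $\cR1$ and $m-\cR1$ are lower semicontinuous. Hence $\cR1\le m$ is continuous, and Assumption \ref{ass} holds in case (II) with $F=1+\|a\|_\infty$. By \eqref{eq:TV}, $\mu$ is the only invariant probability measure. So $\lambda(0)<0$.

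(1) As in \eqref{eq:pot}, we have $\bE^x[e^{-\int_0^{\sigma_n}b(X_s)\dd s}m(X_{\sigma_n})]\to0$. Since $a\ge0$, every $H\in\cH$ that is $O(m)$ vanishes. Apply Corollary \ref{cor:class}.

(2) Lemma \ref{lem:strict} with $H=0$ gives $\bE^x\int_0^\tau(f+\delta)(X_t)\dd t\le p(x)$ for all $\tau\in\cT_0$, and hence for all bounded $\tau$. Under such a bound, \cite[Theorem 2.11]{PS} states that $\tau^*$ is optimal and that $\bE^x[\tau^*]\le(p(x)+2\|g\|_\infty+1)/\delta$. The right side is $O(m)$. Optimality also gives $|V(x)|\le\|g\|_\infty+\|f\|_\infty\bE^x[\tau^*]$. Now use (1).

(3) We may take $C\ge0$. Then $\cA(W+C\Psi)\le(a+b)(W+C\Psi)$. For each $\eps>0$, the harmonic part of $w$ satisfies $H\le\eps W+C_\eps\Psi$. Hence
\[
H(x)=\bE^x[e^{-D_{\sigma_n}}H(X_{\sigma_n})]\le\eps(W+C\Psi)(x)+C_\eps\bE^x[e^{-D_{\sigma_n}}\Psi(X_{\sigma_n})].
\]
Letting $n\to\infty$ and then $\eps\to0$ gives $H=0$, so $w=V$.
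\end{proof}

For a jump-diffusion as in Remark \ref{rem:jd}, It\^o's formula shows that part (3) applies with $W=W_p$ whenever the integro-differential operator applied to $W_p$ is bounded above. If this holds for all $p$, as it does for the Ornstein--Uhlenbeck process, then there is no solution of polynomial growth other than $V$.

\section{Explicit solutions}\label{sec:expl}

\subsection{Reflected Brownian motion}

Let $X$ be Brownian motion on $[0,\infty)$ reflected at $0$. Let $a>0$ be constant, and let $f,g$ be bounded and continuous. Sampling at the hitting time of a level $r>x$ shows that $\cH$ consists of the functions $t\cosh(\sqrt{2a}\,x)$, $t\ge0$. By Corollary \ref{cor:const}, the viscosity solutions form a one-parameter family
\[
w_t(x)=t\cosh(\sqrt{2a}\,x)+O(1),\qquad t\ge0 .
\]
So $V$ is the only solution which is $o(e^{\sqrt{2a}\,x})$, and $o$ cannot be replaced by $O$.

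\subsection{An ergodic diffusion with polynomial scale function}\label{sec:poly}

For $\beta>1/2$, consider the diffusion on $\R$ with generator
\[
\cG\phi=\frac12\phi''-\frac{\beta x}{1+x^2}\,\phi'=\frac{s'}2\Big(\frac{\phi'}{s'}\Big)',\qquad s(x):=\int_0^x(1+y^2)^\beta\dd y .
\]
It is a Feller process with core $\cC_0^2(\R)$. Its invariant law is $\mu(\mathrm dx)=\mathrm dx/(c_\beta s'(x))$, where $c_\beta$ is the normalizing constant. For large $\beta$, the estimate \eqref{eq:TV} holds with $k$ of polynomial growth \cite{Ve}. The process is strong Feller and has all moments at fixed times, so for such $\beta$ it satisfies hypotheses (i)--(iii) of \cite[Theorem 1.1]{PS}.

\begin{proposition}\label{prop:poly}
Let $\beta>1/2$, $a\equiv0$ and $p\ge2$. Let $f,g$ be bounded and continuous, with $\mu(f)<0$. Then $V$ is the only viscosity solution that is $O(1+|x|^p)$ if and only if $p<2\beta+1$.
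\end{proposition}

\begin{proof}
Take a continuous $b\ge0$, $b\not\equiv0$, with compact support, and $F=1$. Define $q$, up to a constant, by
\[
q'(x)=2s'(x)\int_{-\infty}^x\frac{b(y)-\mu(b)}{s'(y)}\dd y .
\]
Then $\cG q=b-\mu(b)$, and $q'(x)\sim2\mu(b)x/(2\beta-1)$ as $|x|\to\infty$. Choose the constant so that $q\ge1$. Then $bq-\cG q\ge\mu(b)$, and It\^o's formula gives $\Psi\le q/\mu(b)=O(1+x^2)$. By the Feynman--Kac formula on bounded intervals, $\Psi$ is of class $\cC^2$, and $\cH$ consists of the nonnegative $\cC^2$ solutions of $\cG H=bH$. In particular Assumption \ref{ass} holds, and $\lambda(0)=\mu(f)<0$.

Let $H_+$ be a solution of $\cG H=bH$ that equals a positive constant to the left of $S$. It is nondecreasing. Normalize it by $\mu(bH_+)=1$; then $H_+'=2c_\beta s'$ to the right of $S$. Define $H_-$ by exchanging left and right. These two functions span the solution space. From their growth at $\pm\infty$ we get
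\[
\cH=\{t_+H_++t_-H_-:t_+,t_-\ge0\}.
\]
Since $|s(x)|\sim|x|^{2\beta+1}/(2\beta+1)$, the claim follows from Corollary \ref{cor:class}.
\end{proof}

Thus the conjecture of \cite{PS} is false if it is read as uniqueness among all functions of polynomial growth.

For $f=-1$ and $g=0$ we can list every solution. Here $V=0$ and $\lambda(t_+H_++t_-H_-)=t_++t_--1$. Let $-\infty\le l\le r\le\infty$, with $l<\infty$ and $r>-\infty$. Let $w_{l,r}$ vanish between $l$ and $r$, put
\[
w_{l,r}(x):=2\int_r^xs'(y)\int_r^y\frac{\mathrm dz}{s'(z)}\dd y\qquad\text{for }x>r,
\]
and use the same formula with $l$ in place of $r$ for $x<l$. This function is $\cC^1$ and piecewise $\cC^2$, with $\cG w_{l,r}=\ind_{\{w_{l,r}>0\}}$ almost everywhere. By It\^o's formula it is a fixed point, and hence a viscosity solution. Comparing it with $s$ at $\pm\infty$ shows that its harmonic part has
\[
t_+=\mu((r,\infty)),\qquad t_-=\mu((-\infty,l)).
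\]
This covers the triangle $t_\pm\ge0$, $t_++t_-\le1$, except for the vertices $(1,0)$ and $(0,1)$.

By Theorem \ref{thm:main}(3), a solution with harmonic part $H_+$ would satisfy $\cG w=1$, with $w=o(|s|)$ at $-\infty$. Then $w'(x)=2s'(x)\int_{-\infty}^x\mathrm dy/s'(y)$, so $w(x)\to-\infty$ as $x\to-\infty$. This contradicts $w\ge0$. The other vertex is symmetric. Therefore the viscosity solutions are exactly the functions $w_{l,r}$, together with the functions $w_{r,r}+t$ for $r\in\R$ and $t>0$.

\appendix

\section{Proof of Lemma \ref{lem:dpp}}\label{app:dpp}

Fix $n$, write $\zeta:=\zeta_n$, and put $\Gamma:=\{x:\bP^x(\zeta=0)=1\}$. Since $\zeta$ is the entrance time of an open set, it is a Borel function of the path. So $\Gamma$ is Borel, and it contains $\sE\setminus\sE_n$. We have $\zeta\circ\theta_\zeta=0$ on $\{\zeta<\infty\}$, and $\zeta\circ\theta_t>0$ on $\{t<\zeta\}$. Hence, by the strong Markov property,
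\begin{equation}\label{eq:Gamma}
X_\zeta\in\Gamma\ \text{ a.s.\ on }\{\zeta<\infty\},\qquad X_t\notin\Gamma\ \text{ a.s.\ on }\{t<\zeta\}\ \text{ for each }t .
\end{equation}

Let $\delta:=2^{-j}$ and $J:=n2^j$. Define
\[
q_0:=p,\qquad q_{i+1}(x):=g(x)\vee\bE^x[Z^{q_i}_{\delta\wedge\zeta}],\qquad p^j:=q_J .
\]
These functions are Borel, bounded on $\sE_n$, and equal to $p$ on $\Gamma$. For $\rho\le\sigma_n$ put $\sigma':=(\rho+n)\wedge\zeta$ and
\[
Y_t:=Z^g_t\ind_{\{t<\sigma'\}}+Z^p_{\sigma'}\ind_{\{t\ge\sigma'\}} .
\]
The process $Y$ is right-continuous and dominated by an integrable variable, and $\cS_{\sigma'}p(x)=\sup_\tau\bE^x[Y_\tau]$.

Let $U_i:=Z^{q_{J-i}}_{(\rho+i\delta)\wedge\zeta}$ for $0\le i\le J$. Then $U_J=Y_{\rho+J\delta}$, and for $i<J$,
\[
U_i=\max\big(Y_{\rho+i\delta},\ \bE^x[U_{i+1}\mid\mathcal F_{\rho+i\delta}]\big).
\]
On $\{\rho+i\delta<\zeta\}$ this is the strong Markov property. On the complement all three terms equal $Z^p_\zeta$, by \eqref{eq:Gamma}. So $U$ is the Snell envelope of the finite sequence $(Y_{\rho+i\delta})_i$, and $U_0=Z^{p^j}_\rho$.

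It follows that $\cS_\rho p^j(x)$ is the supremum of $\bE^x[Y_\tau]$ over the stopping times for which $\tau-\rho$ is a multiple of $\delta$ on $\{\tau\ge\rho\}$. By right-continuity, these suprema increase to $\cS_{\sigma'}p(x)$ as $j\to\infty$. The case $\rho=0$ shows that $p^j\uparrow p_n$, so $p_n$ is Borel. It is bounded on $\sE_n$ and equals $p$ elsewhere, so it is admissible. Finally $\cS_\rho p^j\to\cS_\rho p_n$, as in \eqref{eq:cont}. Hence $\cS_\rho p_n=\cS_{\sigma'}p$. \qed

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Write $\zeta:=\zeta_n$ and $\mathcal O:=\operatorname{int}\sE_{n+1}$. Fix $\alpha_0>0$ such that $\ell+\alpha u$ is upper semicontinuous for $\alpha\ge\alpha_0$.

\textbf{(1)} We first show that, for $\alpha\ge\alpha_0$ and $x\in\sE$,
\begin{equation}\label{eq:res}
u(x)\le\bE^x\Big[\int_0^\zeta e^{-\alpha t}(\ell+\alpha u)(X_t)\dd t+e^{-\alpha\zeta}u(X_\zeta)\Big],
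\end{equation}
where the last term is $0$ on $\{\zeta=\infty\}$. If $\sE$ is not compact, extend $u$ and $\ell+\alpha u$ to $\bar\sE$ by their suprema; they remain upper semicontinuous. Take $\bar u\in D(\cG^*)$ with $\bar u\ge u$, and $k\in\cC_*$ with $k\ge\ell+\alpha u$. Let $\chi\in\cC_*$ be nonnegative, with zero set $\sE_n$ in $\bar\sE$.

By bounded perturbation and the Feynman--Kac formula, the operator $\alpha+j\chi-\cL^*$ maps $D(\cL^*)$ bijectively onto $\cC_*$, with inverse
\[
R^j\varphi(x):=\bE^x\int_0^\infty e^{-\alpha t-j\int_0^t\chi(X_s)\dd s}\varphi(X_t)\dd t .
\]
Put $\psi_j:=\bar u+R^j(k-\alpha\bar u+\cG^*\bar u)$, so that
\begin{equation}\label{eq:pen}
\cL^*\psi_j=\alpha\psi_j+j\chi(\psi_j-\bar u)-k .
\end{equation}
We have $\int_0^t\chi(X_s)\dd s>0$ exactly when $t>\zeta$. Dominated convergence and Dynkin's formula therefore give
\begin{equation}\label{eq:lim}
\lim_{j\to\infty}\psi_j(x)=\bE^x\Big[\int_0^\zeta e^{-\alpha t}k(X_t)\dd t+e^{-\alpha\zeta}\bar u(X_\zeta)\Big].
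\end{equation}
On the compact set $\bar\sE\setminus\mathcal O$, the continuous functions $R^j1$ decrease to $0$. By Dini's theorem, $\eps_j:=\sup_{\bar\sE\setminus\mathcal O}|\psi_j-\bar u|\to0$. (We put $\eps_j=0$ if this set is empty.)

We claim that $u\le\psi_j+\eps_j$. Suppose instead that $\kappa:=\max_{\bar\sE}(u-\psi_j)>\eps_j$. Choose $\phi_i\in D(\cG^*)$ with $\phi_i\to\psi_j$ and $\cG^*\phi_i\to\cL^*\psi_j$ uniformly, and let $x_i$ maximize $u-\phi_i$ on $\bar\sE$. Then $(u-\psi_j)(x_i)\to\kappa$. So for large $i$ we have $x_i\in\mathcal O$ and $\psi_j(x_i)<u(x_i)\le\bar u(x_i)$. After adding a constant, $\phi_i$ touches $u$ from above at $x_i$. By the hypothesis and \eqref{eq:pen},
\[
0\le\cG^*\phi_i(x_i)+\ell(x_i)\le(\cL^*\psi_j+k-\alpha u)(x_i)+o(1)\le-\alpha\kappa+o(1).
\]
This contradiction proves the claim.

Thus $u(x)$ is bounded by the right side of \eqref{eq:lim}. By upper semicontinuity and the density of $D(\cG^*)$, we can let $\bar u\to u$ and $k\to\ell+\alpha u$ pointwise and boundedly. This proves \eqref{eq:res}.

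\textbf{(2)} The stopped process $\hat X_t:=X_{t\wedge\zeta}$ is a Hunt process; let $(\hat R_\alpha)$ be its resolvent. Put $\hat\ell:=\ell\ind_{\sE\setminus\Gamma}$, with $\Gamma$ as in Appendix \ref{app:dpp}. By \eqref{eq:Gamma}, almost surely $\hat\ell(\hat X_t)=\ell(X_t)\ind_{\{t<\zeta\}}$ for almost every $t$. So \eqref{eq:res} reads
\[
u\le\hat R_\alpha(\hat\ell+\alpha u),\qquad\alpha\ge\alpha_0 .
\]
Put $k_0:=\hat\ell+\alpha_0u$ and $\xi:=\hat R_{\alpha_0}k_0-u\ge0$. For $r>0$, the resolvent identity gives
\[
\xi-r\hat R_{\alpha_0+r}\xi=\hat R_{\alpha_0+r}\big(\hat\ell+(\alpha_0+r)u\big)-u\ge0 .
\]
The right side tends to $0$ as $r\to\infty$, because $u$ is upper semicontinuous and the paths are right-continuous. These two properties mean that $\xi$ is $\alpha_0$-excessive for $\hat X$ \cite[Proposition II.2.3]{BG}.

Excessive functions are a.s.\ right-continuous along the paths \cite[Theorem II.2.12]{BG}. Thus $e^{-\alpha_0t}\xi(\hat X_t)$ is a right-continuous supermartingale. Since $\hat R_{\alpha_0}k_0$ is a difference of bounded $\alpha_0$-excessive functions, the martingale
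\[
e^{-\alpha_0t}\hat R_{\alpha_0}k_0(\hat X_t)+\int_0^te^{-\alpha_0s}k_0(\hat X_s)\dd s
\]
is right-continuous as well. Subtracting, we see that $e^{-\alpha_0t}u(\hat X_t)+\int_0^te^{-\alpha_0s}k_0(\hat X_s)\dd s$ is a right-continuous submartingale. By integration by parts, so is $u(\hat X_t)+\int_0^t\hat\ell(\hat X_s)\dd s$. This is the assertion. \qed

\end{document}
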